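# The Limits of Finite Surrogates for Metric Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar's complete move approximates metric labeling by replacing the energy with a submodular overestimate and minimizing it exactly. We ask how much a better replacement could gain. We allow any term-by-term surrogate with finite costs, on a finite label set of any size, that can be minimized in polynomial time. Its accuracy is measured by the bound that its optimal value certifies. Assuming P ≠ NP, we prove that the best multiplicative bound for the uniform metric on $h$ labels is exactly $(h+1)/3$, whereas the linear programming relaxation achieves 2. For every metric, complete moves over several label orders come within a factor $O(\log^5 h)$ of the best such surrogate, and they are exactly optimal among submodular surrogates. Even if an arbitrary factor may be lost on the unary potentials, the bound for the uniform metric is at least $(h/6)^{1/5}$.

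## 1 Introduction

Metric labeling is the problem of minimizing the energy of a pairwise Markov random field whose unary potentials are arbitrary and whose pairwise potentials are multiples of a metric on $h$ labels. It is NP-hard. The standard approximate methods are move-making algorithms, which rely on minimum $st$-cuts [5], and rounding procedures for a linear programming (LP) relaxation [6, 13].

Kumar [14] designed moves that imitate rounding procedures. The simplest of these, the complete move, overestimates the metric by a submodular function and solves one cut problem. Its multiplicative bound is the submodular distortion of the metric. For the uniform metric this is $h-1$, while the LP relaxation achieves 2.

One might blame this gap on the narrow choice of the overestimate. We could enlarge the label set, and we could replace submodularity by another source of tractability, such as $k$-submodularity [8, 10], half-integrality [11] or discrete convexity on modular graphs [7, 9]. Indeed, the LP relaxation is itself an exactly solvable energy whose labels are probability distributions. Can a large but finite label set do nearly as well?

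We show that it cannot, unless P = NP. Our results concern term-by-term surrogates with finite costs, and the guarantees certified by their optimal values. For the uniform metric, the best multiplicative bound of a tractable surrogate is $(h+1)/3$, and it is attained by running the complete move under several label orders. The same algorithm is optimal up to a polylogarithmic factor for every metric. A polynomial lower bound also holds for the ordinary approximation ratio.

The closest earlier results are of three kinds. Barto [4], and Asimi and Barto [1], exhibited promise constraint satisfaction problems that reduce naturally to tractable problems only over infinite domains. We prove a quantitative counterpart for an approximation problem. Průša and Werner [16] showed that the LP relaxation for the uniform metric is as hard as general linear programming. Their result concerns solving that relaxation exactly, and does not exclude a slightly weaker discrete one. Finally, the dichotomies of [7, 9, 12, 17] identify the energies that can be minimized exactly. We use [17] to determine how well such energies can approximate metric labeling. All proofs are in the appendices.

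## 2 Preliminaries

**Metric Labeling.** Let $\mathbf L=\{1,\dots,h\}$ with $h\ge2$, and let $d$ be a rational metric on $\mathbf L$. An instance has variables $X_a$, unary potentials $\theta_a(i)\ge0$ and edge weights $w_{ab}\ge0$, all rational. The energy of a labeling is $Q(\mathbf x)=U(\mathbf x)+P(\mathbf x)$, where
$$U(\mathbf x)=\sum_a\theta_a(x_a),\qquad P(\mathbf x)=\sum_{(a,b)}w_{ab}\,d(x_a,x_b).$$
Edges are ordered pairs, and loops are allowed. This convention has no effect on the problem, but it lets us treat asymmetric surrogates with nonzero diagonals.

**Surrogate.** A surrogate consists of a finite set $\mathbf D$, functions $q_i:\mathbf D\to\mathbb Q$ for $i\in\mathbf L$, and a function $c:\mathbf D^2\to\mathbb Q$. It may depend on $d$ in any way, but not on the instance. It replaces the indicator of label $i$ by $q_i$, and the metric by $c$:
$$\overline Q(\mathbf u)=\sum_a\sum_i\theta_a(i)\,q_i(u_a)+\sum_{(a,b)}w_{ab}\,c(u_a,u_b),\qquad u_a\in\mathbf D.$$
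The functions $q_i$ and $c$ may be implemented by gadgets with auxiliary variables.

**Multiplicative Bound.** A surrogate has guarantee $(A,B)$ if every instance with optimal labeling $\mathbf x^*$ satisfies
$$Q(\mathbf x^*)\le\min_{\mathbf u}\overline Q(\mathbf u)\le A\,U(\mathbf x^*)+B\,P(\mathbf x^*).\tag{1}$$
When $A=1$, we call $B$ a multiplicative bound. This is what the analysis of the complete move establishes [14, Lemma 1]. We assume nothing about how a labeling is recovered from $\mathbf u$.

**Tractable Surrogate.** A surrogate is tractable if $\min\overline Q$ can be computed in time polynomial in the size of the instance. The polynomial may depend on the surrogate.

**Submodular Surrogate.** A surrogate is submodular if $\mathbf D$ is a distributive lattice, each $q_i$ is submodular on $\mathbf D$, and $c$ is submodular on $\mathbf D^2$. Such surrogates are tractable. They include those built from $st$-cut gadgets.

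**Averaging Operation.** An averaging operation is a random function $f:\mathbf D^2\to\mathbf D$ such that $f(u,v)=f(v,u)$ and $f(u,u)=u$ in every outcome. A function $\phi:\mathbf D^r\to\mathbb R$ is *convex* if
$$\mathbb E\,\phi(f(\mathbf u,\mathbf v))\le\tfrac12\big(\phi(\mathbf u)+\phi(\mathbf v)\big)$$
for all $\mathbf u,\mathbf v$, where the same outcome of $f$ is applied to each coordinate. A set is *closed* if it is closed under every outcome of $f$ of positive probability. The minimizers of a convex function form a closed set.

For a submodular surrogate, choosing meet or join with equal probability makes $c$ and all the $q_i$ convex. For other surrogates we use the following result.

**Fact** (Thapper and Živný [17]). *Either minimizing $\overline Q$ is NP-hard, or $\mathbf D$ can be restricted to a subset, without changing the optimal value of any instance, on which some averaging operation makes $c$ and all the $q_i$ convex.*

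In the arXiv version of [17], this is Theorem 5 combined with Lemmas 2 and 3 and Proposition 3.

## 3 Tractable Surrogates and Uniform Metrics

We begin with an easy way to improve the complete move. Given an order $\pi$ of the labels, let $d_\pi(i,j)$ be the sum of the distances between consecutive labels of $\pi$ from $i$ to $j$. This is the smallest submodular overestimate of $d$ with zero diagonal for that order. Algorithm 1 tries several orders.

---
**Algorithm 1** *The mixed complete move.*

**input** An instance, and a rational distribution $\lambda$ over label orders.

1. For each $\pi$ in the support of $\lambda$, minimize the energy with $d$ replaced by $d_\pi$, using a minimum $st$-cut.
2. Among the resulting labelings, return one with the least energy $Q$.

---

We define the *mixed submodular distortion* as
$$\sigma(d)=\min_\lambda\max_{i\ne j}\frac{\sum_\pi\lambda_\pi d_\pi(i,j)}{d(i,j)}.\tag{2}$$
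This is a linear program, and a basic optimal solution uses at most $\binom h2$ orders.

Step 1 minimizes a submodular surrogate. Its label set is a product of chains, one for each order, and
$$q_i(u)=\sum_\pi\lambda_\pi[u_\pi=i],\qquad c(u,v)=\sum_\pi\lambda_\pi d_\pi(u_\pi,v_\pi).$$
Since $d_\pi\ge d$, its optimal value is at least the energy of the returned labeling. Substituting $\mathbf x^*$ in every coordinate shows that, for an optimal $\lambda$, it has multiplicative bound $\sigma(d)$.

The next theorem limits every tractable surrogate.

**Theorem 1.** *Assume P ≠ NP. Let $S$ be a set of at least two labels, with minimum distance $\delta$ and mean distance $\bar d$ over distinct pairs. If a tractable surrogate has multiplicative bound $B$, then*
$$B\ge\frac{|S|+1}{3}\cdot\frac{\delta}{\bar d}.$$

The proof is given in Appendix A. Tractability forces every three labels to have a median in the surrogate, and this median decodes to a distribution over the three labels. We show that whenever it decodes to one of them, the other two must be placed further apart. These increases add up over all triples.

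**Corollary 1.** *Assume P ≠ NP. The least multiplicative bound of a tractable surrogate for the uniform metric is exactly $(h+1)/3$.*

For the lower bound, take $S=\mathbf L$. Algorithm 1 attains it, because the positions of two labels in a uniformly random order differ by $(h+1)/3$ on average.

Finiteness of $\mathbf D$ is essential. Let $\mathbf D$ be the probability simplex, let $q_i(y)=y_i$, and let $c(y,y')=\|y-y'\|_1$. Then $\overline Q$ can be minimized by linear programming, and the rounding of [13] gives (1) with $A=1$ and $B=2$.

**Corollary 2.** *Assume P ≠ NP, and let $d(i,j)=\min\{|i-j|,M\}$ for an integer $1\le M<h$. Every multiplicative bound of a tractable surrogate exceeds $(h-1)/(3M)$.*

This follows by taking $S=\{1,1+M,1+2M,\dots\}$. The complete move has bound $(h-1)/M$ for this metric [14], so it is optimal within a factor of 3. The LP relaxation achieves $2+\sqrt2$ [6].

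## 4 Mixed Moves and General Metrics

Corollaries 1 and 2 rely on large sets of equidistant labels, which a general metric need not contain. Nevertheless, the mixed submodular distortion controls the best surrogate for every metric.

**Theorem 2.** *Let $d$ be any metric on $h$ labels.*

*(i) The least multiplicative bound of a submodular surrogate is exactly $\sigma(d)$.*

*(ii) Assume P ≠ NP. Every multiplicative bound of a tractable surrogate is at least $\sigma(d)/(C\log^5h)$, where $C$ is an absolute constant.*

The proof is given in Appendix B. Part (i) needs no complexity assumption. It extracts from the surrogate a unit flow through the subsets of $\mathbf L$, whose paths are label orders. Thus cut gadgets of any size certify no better bound than $\binom h2$ independent complete moves. Part (ii) shows that the obstruction in Theorem 1 is the only one, up to a polylogarithmic factor.

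## 5 Inexact Unaries and Discrete Relaxations

A multiplicative bound permits no loss on the unary potentials, and the preceding proofs use this. We now allow any finite loss.

**Theorem 3.** *Assume P ≠ NP. If a tractable surrogate for the uniform metric has guarantee $(A,B)$ for some finite $A$, then $B\ge(h/6)^{1/5}$.*

The proof is given in Appendix C. Surrogate labels generated from disjoint sets of original labels must stay at distance at least 1. We show that a suitable sequence of averages and medians nevertheless brings them closer at a polynomial rate.

**Corollary 3.** *Assume P ≠ NP. Suppose that a tractable surrogate for the uniform metric is a relaxation with gap $G$, that is, $Q(\mathbf x^*)/G\le\min\overline Q\le Q(\mathbf x^*)$ on all instances. Then $G\ge(h/6)^{1/5}$.*

Indeed, multiplying the surrogate by $G$ gives the guarantee $(G,G)$. The corollary covers any polynomial-time term-by-term relaxation that always has an optimal solution on a fixed finite grid, with finite rational costs there. In particular, no such half-integral relaxation has a constant gap. The same holds for $1/K$-integral relaxations, however fast $K$ grows with $h$.

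## 6 Discussion

Within the class of finite tractable surrogates, and assuming P ≠ NP, varying the label order accounts for nearly all possible improvement of the multiplicative bound of the complete move. It is optimal for the uniform metric, and optimal up to a polylogarithmic factor for every metric. Our bounds concern guarantees of the form (1). They do not apply to expansion, interval or hierarchical moves, which construct each cut problem from earlier solutions. They do show that the constant bound of expansion for the uniform metric cannot be certified by one fixed finite surrogate.

Two questions remain open. Can a tractable surrogate beat $\sigma(d)$ for some metric? Can the exponent $1/5$ in Theorem 3 be raised to 1?

## Appendix A: Proof of Theorem 1

We first turn a surrogate into a metric space. The decoding map below is a fractional homomorphism in the sense of [18].

**Lemma 1.** *Consider a surrogate with guarantee $(A,B)$. Suppose that it is submodular, or that it is tractable and P ≠ NP. Fix rational weights $W_{ij}\ge0$ for $i<j$. Then there exist a finite metric space $(\mathbf M,g)$, an averaging operation $f$ on $\mathbf M$, points $e_1,\dots,e_h\in\mathbf M$, and a random map $\rho:\mathbf M\to\mathbf L$ such that:*

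- *(P1) $g$ is convex.*
- *(P2) $\mathbb E\,d(\rho(u),\rho(v))\le g(u,v)$ for all $u,v$.*
- *(P3) For each $T\subseteq\mathbf L$, the smallest closed set $\langle T\rangle$ containing $\{e_i:i\in T\}$ is mapped into $T$ by $\rho$.*
- *(P4) $\sum_{i<j}W_{ij}\,g(e_i,e_j)\le B\sum_{i<j}W_{ij}\,d(i,j)$.*
- *(P5) If $A=1$, the probabilities $p_i(u)=\Pr(\rho(u)=i)$ satisfy $\mathbb E\,p_i(f(u,v))=(p_i(u)+p_i(v))/2$.*

*In the submodular case, $\mathbf M$ is a distributive lattice and $f$ is meet or join with equal probability.*

*Proof.* By Section 2, we may assume that an averaging operation $f$ makes $c$ and all the $q_i$ convex.

Consider any instance with one variable for each element of $\mathbf D$. By (1), the surrogate energy of the identity labeling is at least the energy of some map $\mathbf D\to\mathbf L$. This holds for all nonnegative potentials and weights. Farkas' lemma therefore gives a random map $\rho$ such that
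$$\Pr(\rho(u)=i)\le q_i(u),\qquad\mathbb E\,d(\rho(u),\rho(v))\le c(u,v).\tag{3}$$
In particular, $q_i\ge0$, $c\ge0$ and $\sum_iq_i\ge1$.

Let $Z(u)=c(u,u)+\sum_iq_i(u)-1$ if $A=1$, and $Z(u)=c(u,u)$ otherwise. This function is convex and nonnegative, so its zero set $\mathbf M$ is closed. Give a step from $u$ to $v$ the length $(c(u,v)+c(v,u))/2$, and let $g$ be the shortest-path pseudometric within $\mathbf M$. Stationary steps are free, so every shortest path can be padded to exactly $|\mathbf D|$ steps. Applying $f$ to two such paths proves (P1). Property (P2) follows from (3) and the triangle inequality.

If $A=1$, then (3) gives $p_i=q_i$ on $\mathbf M$. The convexity inequalities for the $q_i$ sum to an equality there, so each is an equality. This proves (P5).

Next, construct an instance with terminals $X_1,\dots,X_h$ and a large number $K$, as follows.

- Join $X_i$ and $X_j$ by a separate path of $|\mathbf D|$ edges, each with weight $W_{ij}/2$ in both directions.
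- Give $X_i$ the unary cost $K$ for each label other than $i$.
- Give every variable a loop of weight $K$.
- If $A=1$, add $K$ to every unary cost of every variable.

Let $K_0$ be the constant added to the energy by the last step, with $K_0=0$ if $A\ne1$. For large $K$, an optimal labeling assigns $i$ to $X_i$. It has $U=K_0$ and $P=\sum W_{ij}d(i,j)$. Hence (1) gives
$$\min\overline Q-K_0\le B\sum_{i<j}W_{ij}d(i,j).$$
The function $\overline Q-K_0$ is the sum of the path costs, a penalty $KZ(u_a)$ at every variable, and a penalty $K\sum_{k\ne i}q_k(u_i)$ at terminal $i$. All these terms are nonnegative, and $\mathbf D$ is finite. For large $K$, the penalties therefore vanish in a minimizer. Let $e_i$ be its value at $X_i$. This proves (P4).

The set $\{u\in\mathbf M:q_k(u)=0\text{ for all }k\notin T\}$ is closed and contains $e_i$ for $i\in T$. By (3), this proves (P3).

Finally, identify points at distance zero. By (P1) and (P2), both $f$ and $\rho$ pass to the quotient. In the submodular case, the result is a quotient of a sublattice of $\mathbf D$, so it is distributive. ∎

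We write $|uv|$ for $g(u,v)$. A sequence of points is a *geodesic* if its consecutive distances sum to the distance between its ends. The *interval* $I(u,v)$ consists of the points $x$ for which $u,x,v$ is a geodesic. A *median* of three points is a point in all three of their intervals.

Lemmas 2–4 use only finiteness and (P1). They therefore hold within every closed subset of $\mathbf M$. Statements about $f$ without an expectation hold in every outcome of positive probability.

**Lemma 2.** *Intervals are closed. If $x\in I(u,v)$, then*
$$u,\ f(u,x),\ f(u,v),\ f(x,v),\ v$$
*is a geodesic. Moreover, $\mathbb E\,g(u,f(u,v))=|uv|/2$.*

*Proof.* The interval $I(u,v)$ is the set of minimizers of the convex function $x\mapsto|ux|+|xv|$. By (P1), the four steps of the sequence have expected lengths at most $|ux|/2$, $|xv|/2$, $|ux|/2$ and $|xv|/2$. These sum to $|uv|$, while the length of the sequence is never less than $|uv|$. So equality holds throughout. ∎

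The next lemma is the counterpart of Karzanov's theorem that 0-extension is NP-hard for metrics without medians [12]. We give a direct proof.

**Lemma 3.** *Every three points have a median.*

*Proof.* Otherwise, choose a triple $s_1,s_2,s_3$ with no median and with least perimeter $\Pi$. All its triangle inequalities are strict. Furthermore, $I(s_1,s_2)\cap I(s_1,s_3)=\{s_1\}$. Indeed, replacing $s_1$ by another point of this intersection would reduce the perimeter, and a median of the new triple would be a median of the old one.

Let $u=f(s_1,s_2)$, $v=f(s_1,s_3)$, $t=|s_1u|+|s_1v|$ and $\ell=|s_1s_2|+|s_1s_3|$. If the triple $s_1,u,v$ has perimeter less than $\Pi$, then it has a median. This median must be $s_1$, so $|uv|=t$. Otherwise, $|uv|\ge\Pi-t$. Since $0\le t\le\ell$ and $|s_2s_3|<\ell$, we obtain
$$|uv|\ge\min\{t,\Pi-t\}\ge t\,|s_2s_3|/\ell,$$
where the last inequality is strict unless $t\in\{0,\ell\}$.

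Lemma 2 gives $\mathbb E\,t=\ell/2$, and (P1) gives $\mathbb E|uv|\le|s_2s_3|/2$. Hence $t\in\{0,\ell\}$ always. In other words, $(u,v)$ is either $(s_1,s_1)$ or $(s_2,s_3)$.

The same argument applies at $s_2$ and $s_3$. Thus $f$ selects an endpoint of each side of the triangle, and selects each vertex either twice or not at all. This is impossible, as there are three sides. ∎

We call $(s,u,t,v)$ a *rectangle* if $u,v\in I(s,t)$ and $s,t\in I(u,v)$. The defining equations imply that opposite sides have equal length and that $|st|=|uv|$.

Rectangles arise as follows. Let $u,v\in I(x,y)$, let $s$ be a median of $x,u,v$, and let $t$ be a median of $y,u,v$. Then
$$x,s,u,t,y\ \text{ and }\ x,s,v,t,y\ \text{ are geodesics, and }(s,u,t,v)\text{ is a rectangle.}\tag{4}$$

The following identity is our main tool. The uniqueness step in its proof is related to the lattice structure of intervals studied in [2].

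**Lemma 4.** *Every rectangle $(s,u,t,v)$ satisfies $f(s,t)=f(u,v)$.*

*Proof.* Put $\alpha=f(s,u)$, $\alpha'=f(v,t)$, $\beta=f(s,v)$ and $\beta'=f(u,t)$.

*Step 1: opposite sides.* The sequences $v,s,\alpha,u$ and $s,v,\alpha',t$ are geodesics. Comparing distances from $v$ and from $s$ gives
$$|\alpha\alpha'|\ge|sv|+\big||s\alpha|-|v\alpha'|\big|.$$
By (P1), $\mathbb E|\alpha\alpha'|\le(|sv|+|ut|)/2=|sv|$. Hence every rectangle satisfies
$$g(s,f(s,u))=g(v,f(v,t)).\tag{5}$$
We may thus write $a=|s\alpha|=|v\alpha'|$ and $b=|s\beta|=|u\beta'|$.

*Step 2: diagonals.* Let $z=f(s,t)$. Since $u,\alpha,s,\beta,v$ is a geodesic, $|\alpha\beta|=a+b$. By Lemma 2, both $\alpha$ and $\beta$ lie in $I(s,z)$. Therefore
$$a+b\le|\alpha z|+|z\beta|=2|sz|-a-b,$$
so $|sz|\ge a+b$. The same argument at $t$ gives $|tz|\ge|t\alpha'|+|t\beta'|=|st|-a-b$. As $z\in I(s,t)$, both are equalities. Hence every rectangle satisfies
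$$g(s,f(s,t))=g(s,f(s,u))+g(s,f(s,v)).\tag{6}$$
It also follows that $z\in I(\alpha,\beta)$. Together with Lemma 2, this shows that $z$ is a median of $\alpha,\beta,t$.

Now let $z'=f(u,v)$. By Lemma 2, the sequences $u,\alpha,z',\beta,v$ and $u,\beta',z',\alpha',v$ are geodesics. Equation (6) at the corner $u$ gives $|uz'|=|u\alpha|+b$. Thus $|\alpha z'|=b$ and $|z'\beta'|=|su|-a$. Consequently,
$$|\alpha z'|+|z't|\le b+(|su|-a)+(|ut|-b)=|\alpha t|.$$
So $z'\in I(\alpha,t)$, and symmetrically $z'\in I(\beta,t)$. Hence $z'$ is also a median of $\alpha,\beta,t$.

*Step 3: uniqueness.* Fix any $\alpha,\beta\in I(s,t)$, and let $J$ be the set of medians of $\alpha,\beta,t$. It remains to show that $J$ has only one point. The set $J$ is an intersection of intervals, so it is closed. Its points all have the same distances to $\alpha$, $\beta$ and $t$. They also have the same distance to $s$, since $s,\alpha,x,t$ is a geodesic for $x\in J$.

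Suppose that $z_1,z_2$ is a closest pair of distinct points of $J$, at distance $2\varepsilon$. Let $\alpha_0$ be a median of $\alpha,z_1,z_2$, and let $\beta_0$ be a median of $\beta,z_1,z_2$. Both are at distance $\varepsilon$ from $z_1$ and $z_2$. Since $\alpha,\alpha_0,z_1,\beta_0,\beta$ is a geodesic, $|\alpha_0\beta_0|=2\varepsilon$. The geodesics $s,\alpha,\alpha_0,z_1$ and $s,\beta,\beta_0,z_1$ give $|s\alpha_0|=|s\beta_0|=|sz_1|-\varepsilon$.

Let $z_0$ be a median of $s,\alpha_0,\beta_0$. It is at distance $\varepsilon$ from $\alpha_0$ and $\beta_0$, and $|sz_0|=|sz_1|-2\varepsilon$. Thus $z_0,z_1,z_2$ have pairwise distances $2\varepsilon$, and $(\alpha_0,z_k,\beta_0,z_l)$ is a rectangle whenever $k\ne l$. Define
$$a_k=g(\alpha_0,f(\alpha_0,z_k)),\qquad b_l=g(z_l,f(z_l,\beta_0)).$$
By (5), $a_k=b_l$ for $k\ne l$. In particular, $a_1=b_0=a_2=b_1$. Applying (6) to $(z_1,\alpha_0,z_2,\beta_0)$ now gives
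$$g(z_1,f(z_1,z_2))=(\varepsilon-a_1)+b_1=\varepsilon.$$
As $f(z_1,z_2)\in J$, this contradicts the choice of $z_1,z_2$. ∎

We now take $A=1$ and work within $\langle S\rangle$, where $\sum_{k\in S}p_k=1$ by (P3).

**Lemma 5.** *Let $x,y\in\langle S\rangle$, and choose $m_k\in I(x,y)\cap\langle S\rangle$ for each $k\in S$. Then*
$$\sum_{k\in S}p_k(m_k)\le1+|xy|/\delta.$$

*Proof.* We use induction over the finitely many values of $|xy|$. If the interval contains no point other than $x$ and $y$, then (P2) bounds the sum by
$$\sum_{k\in S}\max\{p_k(x),p_k(y)\}\le1+\Pr(\rho(x)\ne\rho(y))\le1+|xy|/\delta.$$
Otherwise, fix another point $v$ of the interval. By (4), there are rectangles $(s_k,m_k,t_k,v)$ with $s_k\in I(x,v)$ and $t_k\in I(v,y)$. Lemma 4 and (P5) give
$$p_k(m_k)=p_k(s_k)+p_k(t_k)-p_k(v).$$
Summing over $k$ and applying the induction hypothesis twice, we obtain the bound $(1+|xv|/\delta)+(1+|vy|/\delta)-1=1+|xy|/\delta$. ∎

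*Proof of Theorem 1.* Apply Lemma 1 with $W_{ij}=1$ for pairs in $S$ and $W_{ij}=0$ otherwise. For each set of three labels $\{i,j,k\}\subseteq S$, Lemma 3 gives a median $m_{ijk}\in\langle\{i,j,k\}\rangle$ of $e_i,e_j,e_k$. By (P3),
$$p_i(m_{ijk})+p_j(m_{ijk})+p_k(m_{ijk})=1.$$
Apply Lemma 5 to the pair $e_i,e_j$, with $m_i=e_i$, $m_j=e_j$ and $m_k=m_{ijk}$ for the other $k$. This yields
$$|e_ie_j|/\delta\ge1+\sum_{k\in S\setminus\{i,j\}}p_k(m_{ijk}).$$
When we sum over all pairs, each triple contributes exactly 1. Hence (P4) gives
$$\binom{|S|}2\frac{B\bar d}\delta\ge\binom{|S|}2+\binom{|S|}3=\binom{|S|}2\frac{|S|+1}3.\qquad∎$$

## Appendix B: Proof of Theorem 2

Algorithm 1 attains $\sigma(d)$, so only the lower bounds remain. The flow in the next proof resembles the one in Weber's characterization of random-order values [19].

**Lemma 6.** *If a submodular surrogate has multiplicative bound $B$, then $\sigma(d)\le B$.*

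*Proof.* Fix rational weights $W\ge0$ and apply Lemma 1. We will construct a random order such that $\mathbb E\,d_\pi(i,j)\le g(e_i,e_j)$ for all $i,j$. By (P4), some order then satisfies $\sum W_{ij}d_\pi(i,j)\le B\sum W_{ij}d(i,j)$. Since $W$ is arbitrary, duality for (2) proves the lemma.

Let $\mathcal F$ be the lattice of upward-closed families of subsets of $\mathbf L$ that contain $\mathbf L$ but not $\emptyset$. By distributivity,
$$F\mapsto\bigvee_{S\in F}\bigwedge_{i\in S}e_i$$
is a lattice homomorphism from $\mathcal F$ to $\mathbf M$. It sends $\{S:i\in S\}$ to $e_i$. We use it to regard $g$ and $p=(p_1,\dots,p_h)$ as functions on $\mathcal F$. Say that $F$ *ignores* $i$ if adding $i$ to a set never changes its membership in $F$. The minimal sets of such a family omit $i$, so $p_i(F)=0$ by (P3).

*Step 1: additive forms.* Write $F_S=\{T:T\supseteq S\}$ and $F'_S=\{T:T\supsetneq S\}$. Suppose that $\phi$ is modular, that is, $\phi(F\cap G)+\phi(F\cup G)=\phi(F)+\phi(G)$. Deleting a minimal set $S\ne\mathbf L$ from any family then decreases $\phi$ by $\phi(F_S)-\phi(F'_S)$. By (P5), $p$ is modular. We denote its increments by $\Delta(S)=p(F_S)-p(F'_S)$, for $\emptyset\ne S\ne\mathbf L$.

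Applying (P1) to the pairs $(F,H)$ and $(G,G)$ gives
$$g(F\cap G,H\cap G)+g(F\cup G,H\cup G)\le g(F,H).$$
Taking $F\subseteq G\subseteq H$ shows that $g$ is additive along chains. Let $r(F)=g(\{\mathbf L\},F)$. Taking $H=G$ now gives $r(F\cup G)-r(F\cap G)\le g(F,G)$.

The routes from $F$ to $G$ through $F\cap G$ and through $F\cup G$ have mean length $r(F\cup G)-r(F\cap G)$. Both must therefore have length exactly $g(F,G)$. It follows that $r$ is modular. Writing $\ell(S)=g(F_S,F'_S)$, we obtain
$$g(e_i,e_j)=\sum_{S:\,|S\cap\{i,j\}|=1}\ell(S).\tag{7}$$

*Step 2: a flow.* For $i\notin S$, define $\varphi(S,i)=p_i(F'_S)\ge0$. We claim that, for $\emptyset\ne S\ne\mathbf L$,
$$\Delta_i(S)=\begin{cases}\varphi(S\setminus\{i\},i)&\text{if }i\in S,\\-\varphi(S,i)&\text{if }i\notin S.\end{cases}$$
In the first case, deleting the minimal set $S$ from $F'_{S\setminus\{i\}}$ leaves a family that ignores $i$. In the second case, $F_S$ ignores $i$. This proves the claim.

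We have $\sum_i\Delta_i(S)=0$ and $\sum_i\varphi(\emptyset,i)=1$. So $\varphi$ is a unit flow from $\emptyset$ to $\mathbf L$ along the arcs $S\to S\cup\{i\}$.

*Step 3: an order.* By (P2), the earthmover distance between $p(F_S)$ and $p(F'_S)$ is at most $\ell(S)$. For a metric cost, this distance is unchanged when common mass is removed. Hence there is a transport plan $\tau_S(k,l)\ge0$, for $k\in S$ and $l\notin S$, such that
$$\sum_l\tau_S(k,l)=\varphi(S\setminus\{k\},k),\qquad\sum_k\tau_S(k,l)=\varphi(S,l),\qquad\sum_{k,l}\tau_S(k,l)d(k,l)\le\ell(S).$$

Start the order with label $k$ with probability $\varphi(\emptyset,k)$. If the labels chosen so far form the set $S$ and the last one is $k$, choose $l$ next with probability $\tau_S(k,l)/\varphi(S\setminus\{k\},k)$. By induction on $|S|$, the state $(S,k)$ occurs with probability $\varphi(S\setminus\{k\},k)$.

The step that follows a prefix $S$ contributes to $d_\pi(i,j)$ exactly when $S$ contains one of $i$ and $j$ but not the other. Its expected contribution is then at most $\ell(S)$. Equation (7) gives $\mathbb E\,d_\pi(i,j)\le g(e_i,e_j)$. ∎

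The next proof combines hierarchical random partitions [3] with the exponential-shift clustering of [15].

**Lemma 7.** *Assume P ≠ NP. If a tractable surrogate has multiplicative bound $B$, then $\sigma(d)=O(B\log^5h)$.*

*Proof.* By Theorem 1, $B\ge1$, and for $0<r\le R$,
$$\text{a set whose pairwise distances lie in }[r,R]\text{ has at most }3BR/r\text{ labels.}\tag{8}$$

*Step 1: partitions.* For each integer $j$, set all distances at most $2^j/h$ to zero, and let $d_j$ be the resulting shortest-path pseudometric. Then $d-2^j\le d_j\le d$. Put $\beta_j=3\ln h/2^j$ and $r_j=1/(4\beta_j)$.

At level $j$, each label $z$ draws an independent exponential variable $\xi_z$ of rate $\beta_j$. Each label $x$ joins the center $z$ with the highest score $\xi_z-d_j(x,z)$. Let $N_j(x,r)$ be the number of clusters that meet the $d$-ball of radius $r$ around $x$.

For every integer $t\ge1$, we have $\Pr(N_j(x,r)>t)\le(2\beta_jr)^t$. Indeed, this event requires the $t+1$ highest scores at $x$ to lie within $2r$ of each other. Condition on the $(t+1)$-th highest score and on which $t$ centers exceed it. By memorylessness, their excesses are independent, and each is at most $2r$ with probability at most $2\beta_jr$.

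With probability at least $1-2/h^2\ge1/2$, all $\xi_z$ are at most $2^j$ and all $N_j(x,r_j)$ are at most $\lceil3\log_2h\rceil$. We condition on this event, independently at each level. Every level-$j$ cluster then has $d$-diameter at most $3\cdot2^j$. Conditioning at most doubles the tail probabilities, so
$$\Pr(\text{level }j\text{ separates }x,y)\le4\beta_jd(x,y),\qquad\mathbb E\,N_j(x,r_i)\le1+2^{i-j+1}\quad(i\le j).\tag{9}$$

*Step 2: the order.* Sufficiently high levels have one cluster, and sufficiently low levels have only singletons. Let $\pi$ sort the labels lexicographically by their centers, from high levels to low.

Fix $x\ne y$. If $J$ is the highest level separating them, then $2^J/h<d(x,y)\le6\cdot2^J$. This leaves $O(\log h)$ possible values of $J$. For each such value, let $Y_J$ be the ball of radius $6\cdot2^J$ around $x$. Let $n_{i,J}$ be the number of distinct sequences of centers at levels $i,\dots,J$ among the labels of $Y_J$.

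Suppose that $J$ is the highest separating level. The labels between $x$ and $y$ in $\pi$ share their centers above level $J$, so they lie in $Y_J$. Among them, at most $n_{i,J}$ consecutive pairs have highest separating level $i$, and each such pair is at distance at most $6\cdot2^i$. Summing over the possible $J$, we get
$$d_\pi(x,y)\le\sum_J[\text{level }J\text{ separates }x,y]\sum_{i\le J}6\cdot2^in_{i,J}.\tag{10}$$

*Step 3: the expectation.* Since $n_{i,J}\le h$, the terms with $2^i\le2^J/h$ contribute $O(2^J)$ to the inner sum. For each of the other $O(\log h)$ values of $i$, choose a maximal $r_i$-separated subset $V$ of $Y_J$. By (8), $|V|=O(B2^{J-i}\log h)$. The balls of radius $r_i$ around $V$ cover $Y_J$, so
$$n_{i,J}\le\sum_{z\in V}\prod_{j=i}^JN_j(z,r_i).$$

Condition on the partition at level $J$. The factor with $j=J$ is $O(\log h)$ by construction. The other factors are independent, and by (9) their product has expectation at most $e^4$. So the inner sum in (10) has conditional expectation $O(B2^J\log^3h)$.

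By (9), each value of $J$ contributes $O(B\log^4h)\,d(x,y)$ to $\mathbb E\,d_\pi(x,y)$. Summing over $J$ proves the lemma. ∎

Lemma 6 establishes part (i) of Theorem 2, and Lemma 7 establishes part (ii).

## Appendix C: Proof of Theorem 3

Apply Lemma 1 to the uniform metric with all $W_{ij}=1$. We will not use (P5). By Lemma 3, we can fix a symmetric function $m(x,y,z)$ that returns a median lying in the smallest closed set containing $x,y,z$.

A *rule of arity $N$* is a random function $R$ that maps each tuple $T$ of $N$ distinct labels to a point of $\langle T\rangle$. If $2N\le h$, define its *spread* as
$$\operatorname{sp}(R)=\mathbb E\,g(R(T_1),R(T_2)).$$
Here $T_1,T_2$ are uniformly random disjoint tuples, independent of $R$, and the same outcome of $R$ is used for both. By (P3), the two points always decode to different labels. Hence (P2) gives
$$\operatorname{sp}(R)\ge1.\tag{11}$$

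**Lemma 8.** *Let $R$ be a rule of arity $N\le h/6$. Then there is a rule $R'$ of arity $kN$, with $k\in\{2,3\}$, such that $\operatorname{sp}(R')\le k^{-1/5}\operatorname{sp}(R)$.*

*Proof.* Apply one outcome of $R$ to six uniformly random disjoint tuples. The resulting points $x_1,\dots,x_6$ are exchangeable. Put
$$\eta=\operatorname{sp}(R),\qquad u=m(x_1,x_2,x_3),\qquad v=m(x_1,x_2,x_4),\qquad\gamma=\mathbb E|uv|.$$

The rule $m(x_1,x_2,x_3)$ has arity $3N$. We can pass from it to $m(x_4,x_5,x_6)$ by replacing one argument at a time. Its spread is therefore at most $3\gamma$.

The rule $f(x_1,x_2)$, with an independent outcome of $f$, has arity $2N$. Both $u$ and $v$ lie in $I(x_1,x_2)$. By (4), there is a rectangle $(s,u,t,v)$ such that $x_1,s,t,x_2$ is a geodesic. Its diagonals are equal, so
$$|x_1s|+|tx_2|=|x_1x_2|-|uv|.$$
Lemma 4 gives $f(s,t)=f(u,v)$. Applying (P1) on both sides of this common point, we obtain
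$$\mathbb E_f\,g\big(f(x_1,x_2),f(x_3,x_4)\big)\le\frac{|x_1x_2|-|uv|}2+\frac{|ux_3|+|vx_4|}2.$$
As $u$ is a median, $|ux_3|=(|x_1x_3|+|x_2x_3|-|x_1x_2|)/2$, which has expectation $\eta/2$. The same holds for $|vx_4|$. The spread of this rule is therefore at most $\eta-\gamma/2$.

If $\gamma\le4\eta/15$, the first rule has spread at most $4\eta/5\le3^{-1/5}\eta$. Otherwise, the second rule has spread at most $13\eta/15\le2^{-1/5}\eta$. ∎

*Proof of Theorem 3.* By (P4), the rule $i\mapsto e_i$ has arity 1 and spread at most $B$. Apply Lemma 8 until the arity $N$ exceeds $h/6$. The final rule has $N\le h/2$ and spread at most $BN^{-1/5}$. Inequality (11) then gives $B\ge N^{1/5}\ge(h/6)^{1/5}$. ∎
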